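# Separable Value Functions for Weakly Coupled Dynamic Programs with Many Linking Constraints

Claude

*Autonomous unpublished manuscript*

We study discounted weakly coupled dynamic programs in which the linking constraints may be as numerous as the $I$ subproblems and every capacity may be one unit. In this regime the Lagrangian and linear programming relaxations can overstate the optimal value by an arbitrarily large factor. We analyze a third relaxation, which fits an additively separable value function to post-decision states and is never weaker than the other two.

Our guarantees assume a fixed discount factor, bounded rewards, and boundedly many actions per state, one of them idle. Each action requests at most one unit of one resource, subject to capacity or polymatroid constraints. We define an effective number of constraints $N_{\rm eff}$, which discounts each resource according to how unlikely a subproblem is to reach it. The gap of the third relaxation is $O(I^{4/5}N_{\rm eff}^{1/5})$, up to factors logarithmic in the instance size. If $N_{\rm eff}$ times the logarithm of the subproblem size is $o(I)$, then for every fixed $\varepsilon$ a randomized polynomial-time policy eventually loses at most $\varepsilon I$. After its first action, this policy can be taken to be greedy for precomputed, randomly perturbed, separable value functions. If the constraints are instead disjoint copies of any fixed downward-closed family that is not a matroid, estimating the optimal value within a small multiple of $I$ is NP-hard, even when $N_{\rm eff}$ is a small power of $I$.

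*Subject classifications:* dynamic programming: approximation, decomposition; matroids; computational complexity.

## 1. Motivation

For a separable static program, the Lagrangian duality gap is at most proportional to the number $N$ of linking constraints (Aubin and Ekeland 1976, Bertsekas 1982). Decomposition is therefore accurate when $N$ is small relative to the number $I$ of subproblems.

Adelman and Mersereau (2008) asked what becomes of such results in stochastic dynamic programs. They compared two ways of fitting an additively separable value function, Lagrangian relaxation (Whittle 1988, Hawkins 2003) and approximate linear programming (LP), and proved that the second gives the tighter bound. They assessed the resulting policies by example and experiment. Simulation-based fitting was left out of their comparison.

Brown and Zhang (2023) later showed that the two bounds are often close or equal, and Nadarajah and Cire (2025) matched the LP-based bound with a network formulation. Asymptotically optimal policies are now known in considerable generality (Weber and Weiss 1990, Brown and Smith 2020, Gast et al. 2024, Zhang et al. 2025, Yan et al. 2025, Hong et al. 2026). These guarantees hold the number of constraints fixed while $I$ grows. Little is then lost by enforcing each constraint only in expectation.

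Many allocation problems grow by adding small resources. Examples include:

- **Multichannel access.** Each user has a controlled queue and, in each period, a few usable channels drawn at random. A channel carries one user.
- **Dispatch in thin markets.** Each vehicle can reach only a few of many sites, depending on a random position. A site takes one vehicle.

Here $N$ is of order $I$, and collisions cost a constant fraction of the reward however large the system is. We ask whether a separable value function can still be nearly exact, and how it should be fitted.

We fit it to the post-decision state, so that the expectation over independent transitions stays outside the maximization over actions. The resulting bound $J^{PD}$ extends the known ordering to

$$J(s)\le J^{PD}(s)\le J^{LP}(s)\le J^{\lambda}(s).$$

For unit requests under polymatroid constraints, with bounded rewards, boundedly many actions including an idle one, and a fixed discount factor, we provide

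- an example in which the LP-based and Lagrangian bounds, and the greedy policy of an optimal solution to both, are off by an arbitrarily large factor (§3);
- a bound on $J^{PD}-J$ in terms of an effective number of constraints, which can be far smaller than $N$ when transitions are diffuse, with no symmetry among subproblems and no lower bound on capacities (§4);
- polynomial-time policies that come within $\varepsilon I$ of $J^{PD}$ when the effective number, times a logarithmic factor, is $o(I)$, including a perturbed greedy policy that is computed only once (§5).

In §6 we show that such accuracy is NP-hard without the matroid property, and also without diffuseness.

Several ingredients come from elsewhere. Post-decision value functions fitted from simulated marginal values are standard practice (Topaloglu and Powell 2006, Powell 2007). Our scaling resembles the diverse routing limit of symmetric loss networks (Hunt and Laws 1993). Concavity after Poisson randomization was discovered by Dughmi et al. (2011) for sums of matroid rank functions. Our counting argument adapts the sampling method of Katz and Trevisan (2000) for locally decodable codes, and we use the rounding scheme of Chekuri et al. (2011). To our knowledge, the resulting guarantees for dynamic programs are new.

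## 2. Weakly Coupled Dynamic Programs with Many Resources

### 2.1. Problem Description and Notation

Subproblem $i$ has a finite state space $S_i$, finite action sets $A_i(s_i)$, transition probabilities $p_i$, and rewards $r_i\in[0,1]$. Transitions are independent given the states and actions. In state $s=(s_i)$, the joint action must lie in the nonempty set $\bar A(s)$ cut out by the linking constraints. The discount factor is $\beta\in(0,1)$, the optimal value is $J(s)$, and

$$B=\frac1{1-\beta}.$$

We use the following notation:

- $\mathcal X_i$ is the set of state-action pairs $y_i=(s_i,a_i)$, $\mathcal X$ is the disjoint union of these sets, and $X=\max_i|\mathcal X_i|$.
- A *post-decision state* $y=(s,a)$ is identified with its indicator vector in $\mathbb R^{\mathcal X}$. Its reward is $r\cdot y$.
- $\Delta\subset\mathbb R^{\mathcal X}$ is the product of the probability simplices on the sets $\mathcal X_i$.
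- $\mathcal C(s)\subseteq\Delta$ is the convex hull of $\{(s,a):a\in\bar A(s)\}$.
- $g_w(s)=\max_{x\in\mathcal C(s)}w\cdot x$ is the value of the static problem with weights $w$.

Theorem 1 below holds for arbitrary linking constraints. Sections 4 and 5 use the following structure.

**Assumption 1.** There are $N$ resources. Each pair $y_i$ either requests one unit of a resource $j(y_i)$ or is idle, in which case $j(y_i)=0$. Every state has at most $L+1$ actions, where $L\ge1$, and at least one of them is idle. A joint action is feasible if and only if its vector of request counts lies in an integer polymatroid $\mathcal P\subset\mathbb Z_+^N$.

An integer polymatroid is a finite, nonempty, downward-closed set with an exchange property: if $z,z'\in\mathcal P$ and $\sum_j z_j<\sum_jz'_j$, then some coordinate with $z_j<z'_j$ can be raised by one without leaving $\mathcal P$. The main case is $\mathcal P=\{z\le b\}$, for which the static problem is an assignment problem. With $N=1$ it includes restless bandits with an upper limit on activations.

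Let $R(s_i)$ be the set of resources that can be requested in state $s_i$. Define

$$\eta_j=\max_{i,\ y_i\in\mathcal X_i}\ \sum_{s_i':\,j\in R(s_i')}p_i(s_i'\mid y_i),\qquad q_j=\eta_j^{1/L},$$

$$N_1=\sum_j\eta_j,\qquad N_{\rm eff}=1+\sum_j q_j(1-\log q_j),$$

with $0\log0=0$. Thus $\eta_j$ is the largest probability with which a subproblem can be steered to resource $j$ in one step. We always have $N_1\le N_{\rm eff}\le N+1$. If $N=O(I)$, $L$ is fixed, and $\max_j\eta_j\to0$, then $N_{\rm eff}=o(I)$.

### 2.2. Lagrangian and LP-Based Relaxations

We let both relaxations depend on time, which can only tighten the stationary versions of Adelman and Mersereau (2008). The bound $J^{LP}(s)$ is the infimum of $V_0(s)$ over bounded sequences of additively separable functions $V_t$ such that

$$V_t(\tilde s)\ge r\cdot y+\beta E[V_{t+1}(s')\mid y]\quad\text{for all feasible }y=(\tilde s,a),\ t\ge0.\tag{LP}$$

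The bound $J^\lambda(s)$ is obtained by dualizing a linear description of the linking constraints and taking the infimum over bounded deterministic sequences of multipliers.

### 2.3. Post-Decision Relaxation

We approximate $E[J(s')\mid y]$ by the separable function $\theta_t+u_t\cdot y$. Taking the infimum over bounded sequences $(\theta_t,u_t)_{t\ge1}$, define

$$
\begin{aligned}
J^{PD}(s)=\inf\ \ &g_{r+\beta u_1}(s)+\beta\theta_1\\
\text{s.t. }\ &\theta_t+u_t\cdot y\ \ge\ E[g_{r+\beta u_{t+1}}(s')\mid y]+\beta\theta_{t+1}\quad\text{for all feasible }y,\ t\ge1.
\end{aligned}\tag{PD}
$$

The constraints of (LP) involve only the marginal transition laws. Those of (PD) also use their independence.

## 3. Comparing the Relaxations

### 3.1. Comparing the Bounds

**Theorem 1.** *For every weakly coupled dynamic program and every state $s$,*
$$J(s)\le J^{PD}(s)\le J^{LP}(s)\le J^\lambda(s).$$

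**Proof.** Given $(\theta_t,u_t)$, put $\tilde V_t(s)=g_{r+\beta u_{t+1}}(s)+\beta\theta_{t+1}$. If the sequence is feasible in (PD), then $\tilde V_t(s)\ge r\cdot y+\beta E[\tilde V_{t+1}(s')\mid y]$ for every feasible $y=(s,a)$. Iterating along any policy gives $\tilde V_0\ge J$.

Given a feasible solution of (LP), define the separable function $\theta_t+u_t\cdot y=E[V_t(s')\mid y]$. The constraints of (LP) say that $\tilde V_t\le V_t$. Taking expectations shows feasibility in (PD), with objective $\tilde V_0(s)\le V_0(s)$.

The last inequality is the argument of Adelman and Mersereau (2008, Theorem 1), applied period by period. Summing the subproblems' Lagrangian Bellman inequalities gives a feasible solution of (LP). □

### 3.2. Example in Which the LP-Based Bound and Policy Are Arbitrarily Poor

The example compounds a correlation gap (Agrawal et al. 2012) over $K$ periods. Let $\rho_0=1$ and $\rho_{t+1}=1-e^{-\rho_t}$, so that $\rho_t\downarrow0$.

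There are $N=I$ resources of capacity one. In period 0, each subproblem either retires with reward $\beta^K\sqrt{\rho_K}$ or enters. Neither choice uses a resource. In each period $t=1,\dots,K$, a remaining subproblem draws a resource uniformly at random and may request it. If it is not served, it drops out. Service in period $K$ pays 1.

**Proposition 1.** *Here $J^{LP}=J^\lambda=\beta^KI$. As $I\to\infty$,*
$$\sqrt{\rho_K}\le \frac{J}{\beta^KI}\le\sqrt{\rho_K}+\rho_K+o(1).$$
*Some value function that is optimal in both relaxations has a greedy policy earning at most $(\rho_K+o(1))\beta^KI$.*

**Proof.** Zero multipliers give the unconstrained value function and the bound $\beta^KI$. A feasible solution of (LP) also bounds the system whose draws are coupled through a uniformly random permutation, since that system has the same marginals. It has no collisions and earns $\beta^KI$. Hence the unconstrained value function is optimal in both relaxations. Its greedy policy makes every subproblem enter.

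If $n$ subproblems remain, they occupy $I(1-(1-1/I)^n)$ resources on average. This function is increasing and concave in $n$. By induction and Jensen's inequality, every policy serves at most $(\rho_K+o(1))I$ subproblems in period $K$ on average. This gives both upper bounds. Retiring everyone gives the lower bound. □

As $K$ grows, the bounds and the policy are off by an unbounded factor. The example has $N_{\rm eff}=O(\log I)$, so the next theorem gives $J^{PD}-J=o(I)$ for each $K$.

## 4. Analysis of the Post-Decision Gap

From here on, $C$ denotes an absolute constant that may change between occurrences.

**Theorem 2.** *Suppose that Assumption 1 holds, $0<\varepsilon\le1$, and*

$$I\ \ge\ C\,L\,N_{\rm eff}\,B^8\varepsilon^{-5}\log(2X)\log^3(2B/\varepsilon).\tag{1}$$

*Then the policy $\mu$ of §4.4 satisfies, for every state $s$,*

$$J^{PD}(s)-\varepsilon BI\ \le\ J^\mu(s)\ \le\ J(s)\ \le\ J^{PD}(s).$$

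For fixed $\beta$ and $L$, the gap is therefore $O(I^{4/5}N_{\rm eff}^{1/5})$, up to factors logarithmic in $I$ and $X$.

The proof compares both $J^{PD}$ and $J^\mu$ with a convex program in which each subproblem is replaced by a Poisson number of copies.

### 4.1. The Static Problem with Poisson Arrivals

Fix weights $w\in[0,W]^{\mathcal X}$. A *copy* is a subproblem in one of its states. A *market* $n$ is a finite collection of copies, with repetitions allowed. Let $g_w(n)$ be the largest total weight obtainable by giving each copy one action, with request counts in $\mathcal P$. A state $s$ is the market with one copy of each subproblem. Adding a copy raises $g=g_w$ by an amount in $[0,W]$.

Call a set of requesting copy-action pairs independent if its request counts lie in $\mathcal P$. By the exchange property, these sets form a matroid. After each copy's best idle weight is subtracted, $g$ is thus a maximum-weight independent matching value, also called a Rado valuation.

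Rado valuations are $M^\natural$-concave (Murota 2003; Garg et al. 2021, Lemma 2.5), and additive terms preserve this property. It states that for sets of copies $n,n'$ and $c\in n\setminus n'$, the sum $g(n)+g(n')$ does not decrease under at least one of the following moves: transferring $c$ to $n'$, or exchanging $c$ with some element of $n'\setminus n$.

Put
$$a(c,c')=g(n+c)+g(n+c')-g(n+c+c')-g(n).$$
Applying the property to $n+c+c'$ and $n$, and then to $n+c+c'$ and $n+c''$, gives

$$a(c,c')\ge0,\qquad a(c,c')\ge\min\{a(c,c''),a(c'',c')\}.\tag{2}$$

The three added copies are distinct objects, but they may duplicate one another.

Define the *price* $\lambda_j(n)$ as the loss in $g(n)$ from leaving room for one more unit of resource $j$, capped at $W$. It equals $W$ if no room can be made. Set $\lambda_0=0$. A new copy $c$ in state $s_i$ then adds

$$g(n+c)-g(n)=\max_{a_i}\big[w(s_i,a_i)-\lambda_{j(s_i,a_i)}(n)\big].\tag{3}$$

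The cap is harmless because an idle action has nonnegative weight. In particular, an artificial copy that values resource $j$ at $W$ and idling at 0 adds $W-\lambda_j(n)$. By the first inequality in (2), prices are nondecreasing in $n$.

A *Poisson market* contains an independent Poisson number of copies of each subproblem-state pair. The means are called its intensities.

**Lemma 1.** *The expected value of a Poisson market is concave in its intensities.*

**Proof.** The Hessian is $-E[a(\cdot,\cdot)]$. Fix $n$ and $\tau>0$. By (2), the relation $a(c,c')\ge\tau$ is symmetric and transitive. Its indicator matrix therefore consists of disjoint all-ones diagonal blocks and zeros, and is positive semidefinite. So is $a=\int_0^\infty\mathbf 1\{a\ge\tau\}\,d\tau$. □

This is the argument of Dughmi et al. (2011), combined with the Hessian structure identified by Hirai and Murota (2004).

For $x\in\Delta$, the market *generated by* $x$ is the Poisson market with intensity $\sum_{y_i}x(y_i)p_i(s_i'\mid y_i)$ at $s_i'$. Let $G_w(x)$ be its expected value. This function is concave in $x$ and convex in $w$. By (3), its gradient in $x$ is $\mathcal T_\pi w$, where $\pi$ is the law of the price vector and

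$$(\mathcal T_\pi w)(y_i)=\sum_{s_i'}p_i(s_i'\mid y_i)\,E_{\lambda\sim\pi}\max_{a_i}\big[w(s_i',a_i)-\lambda_{j(s_i',a_i)}\big]\in[0,W].\tag{4}$$

In a Poisson market, a subproblem competes with its own duplicates. The next lemma bounds this effect by the total amount that prices can rise.

**Lemma 2.** *For every post-decision state $y$,*
$$0\le E[g_w(s')\mid y]-G_w(y)\le W\big(N_1+\sqrt{2N_1I}\big).$$

**Proof.** Form a market $n$ in which each subproblem has one *original* copy with probability $\tau$, and a Poisson number of further copies with mean $z$. All states are drawn independently from $p_i(\cdot\mid y_i)$. Let
$$F(\tau,z)=Eg(n),\qquad \Lambda(\tau,z)=\sum_j\eta_jE\lambda_j(n)\in[0,WN_1].$$
We must bound $F(1,0)-F(0,1)$.

Let $h_i(\lambda)$ be the mean of the right side of (3) for a fresh copy of $i$ at prices $\lambda$. For $\lambda\le\lambda'$,
$$0\le h_i(\lambda)-h_i(\lambda')\le\sum_j\eta_j(\lambda_j'-\lambda_j).$$
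Write $n^{-i}$ for $n$ without the original of $i$. Then
$$\partial_\tau F=\sum_iEh_i(\lambda(n^{-i})),\qquad \partial_zF=\sum_iEh_i(\lambda(n))\in[0,WI].$$
Moreover, $\sum_iE[\lambda_j(n)-\lambda_j(n^{-i})]=\tau\,\partial_\tau E\lambda_j(n)$. Monotonicity of prices now gives

$$0\le\partial_\tau F-\partial_zF\le\partial_\tau\Lambda.\tag{5}$$

The integral of $\partial_\tau F-\partial_zF$ along the line $\tau+z=1+v$ is $F(1,v)-F(0,1+v)$. Taking $v=0$ proves the lower bound.

Next integrate over $v\in[0,\bar v]$. The lines stay in $[0,1]\times[0,1+\bar v]$, so (5) gives
$$\int_0^{\bar v}[F(1,v)-F(0,1+v)]\,dv\le(1+\bar v)WN_1.$$
We also have $F(1,v)\ge F(1,0)$ and $F(0,1+v)\le F(0,1)+vWI$. Hence
$$F(1,0)-F(0,1)\le W(N_1+N_1/\bar v+\bar vI/2).$$
Optimizing over $\bar v>0$ completes the proof. □

### 4.2. A Convex Program and Its Random Multipliers

For $x,x'\in\Delta$, define the penalty
$$d(x',x)=\max_{w\in[0,B]^{\mathcal X}}\,[\,w\cdot x'-G_w(x)\,]\ \ge0.$$
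It vanishes if $x'$ is the mean of a feasible assignment in the market generated by $x$. It is continuous and, by Lemma 1, jointly convex. Set $\Phi_0=0$ and

$$
\begin{aligned}
\Phi_k(x)&=\max_{x'\in\Delta}\{r\cdot x'-d(x',x)+\beta\Phi_{k-1}(x')\},\\
\Psi_k(s)&=\max_{x\in\mathcal C(s)}\{r\cdot x+\beta\Phi_{k-1}(x)\}.
\end{aligned}\tag{6}
$$

Each $\Phi_k$ is concave and continuous on $\Delta$.

Identify a pair $(\theta,u)$ with the affine function $\theta+u\cdot x$, and let $\mathcal M_0=\{(0,0)\}$. Let $\mathcal M_k$ consist of the tangents, at points of $\Delta$, to the functions
$$x\mapsto G_{r+\beta u'}(x)+\beta\theta',\qquad(\theta',u')\in\mathcal M_{k-1}.$$
By (4) and $1+\beta B=B$, their slopes have the form

$$u=\mathcal T_\pi(r+\beta u')\in[0,B]^{\mathcal X}.\tag{7}$$

Equation (7) is the Bellman recursion of the Lagrangian subproblems, with a random multiplier vector in each period.

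**Lemma 3.** *For $k\ge1$ and $(\theta',u')\in\mathcal M_{k-1}$,*

$$\Phi_k(x)\le G_{r+\beta u'}(x)+\beta\theta'.\tag{8}$$

*For $k\ge0$,*

$$\Phi_k(x)=\inf_{(\theta,u)\in\mathcal M_k}(\theta+u\cdot x),\qquad \Psi_{k+1}(s)=\inf_{(\theta,u)\in\mathcal M_k}[g_{r+\beta u}(s)+\beta\theta].\tag{9}$$

**Proof.** Suppose that the members of $\mathcal M_{k-1}$ majorize $\Phi_{k-1}$ on $\Delta$. Choosing $w=r+\beta u'$ in the penalty gives (8). Tangents lie above a concave function, so the members of $\mathcal M_k$ majorize $\Phi_k$. This proves (8) by induction.

We next show that every affine majorant $\ell$ of $\Phi_k$ on $\Delta$ majorizes some member of $\mathcal M_k$. This is clear for $k=0$. For $k\ge1$, the inequality $\ell\ge\Phi_k$ says that
$$\max_{x,x'\in\Delta}\ \min_{w\in[0,B]^{\mathcal X}}\big\{G_w(x)-\ell(x)+(r-w)\cdot x'+\beta\Phi_{k-1}(x')\big\}\le0.$$
By the minimax theorem, one $w$ works for all $x,x'$. Put $\vartheta=\max_{x'}[(r-w)\cdot x'+\beta\Phi_{k-1}(x')]$, so that $G_w+\vartheta\le\ell$ on $\Delta$.

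The affine function $[\vartheta+(w-r)\cdot x']/\beta$ majorizes $\Phi_{k-1}$. By induction it majorizes some $(\theta',u')\in\mathcal M_{k-1}$. With $w'=r+\beta u'$, this means
$$w'\cdot x'+\beta\theta'\le w\cdot x'+\vartheta\qquad(x'\in\Delta).$$
Take $x'$ to be the mean of a $w'$-optimal assignment in the market generated by $x$. It lies in $\Delta$ because each subproblem has one copy on average. We obtain
$$G_{w'}(x)+\beta\theta'\le G_w(x)+\vartheta\le\ell(x).$$
Let $\bar x$ maximize $G_{w'}-\ell$ on $\Delta$. By first-order optimality, the tangent to $G_{w'}+\beta\theta'$ at $\bar x$ lies below $\ell$ on $\Delta$, as claimed.

A continuous concave function on $\Delta$ is the infimum of its affine majorants, which gives the first identity in (9). The majorants form a convex set and $\mathcal C(s)$ is compact. The minimax theorem therefore lets us exchange this infimum with the maximum defining $\Psi_{k+1}$, and the claim gives the second identity. □

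**Proposition 2.** *For every $T\ge1$,*
$$J^{PD}(s)\le\Psi_T(s)+B^2\big(N_1+\sqrt{2N_1I}\big)+\beta^TBI.$$

**Proof.** Take $(\theta_1,u_1)\in\mathcal M_{T-1}$ and the chain $(\theta_t,u_t)\in\mathcal M_{T-t}$ from which it was built. Continue with zeros for $t>T$.

For $t<T$, Lemmas 1 and 2 show that the constraint of (PD) is violated by at most $B(N_1+\sqrt{2N_1I})$. For $t\ge T$, it is violated by at most $I$. Adding to each $\theta_t$ the discounted sum of these bounds from period $t$ onward restores feasibility. It raises the objective by at most the stated error. Now take the infimum over $\mathcal M_{T-1}$ and apply (9). □

Simulation-based methods alternate between acting greedily and averaging marginal values. In the Poisson model, any fixed point of this scheme is globally optimal.

**Corollary 1.** *Let $u_T=0$ and $w_t=r+\beta u_{t+1}$. Suppose that $x_0$ maximizes $w_0\cdot x$ on $\mathcal C(s)$. For $1\le t<T$, suppose that $u_t=\nabla G_{w_t}(x_{t-1})$ and that $x_t$ is the mean of a $w_t$-optimal assignment in the market generated by $x_{t-1}$. Then $\sum_{t<T}\beta^tr\cdot x_t=\Psi_T(s)$.*

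**Proof.** All penalties vanish, so the sum is at most $\Psi_T(s)$. The tangents at the points $x_{t-1}$ form a chain $(\theta_t,u_t)\in\mathcal M_{T-t}$ with
$$\theta_t+u_t\cdot x_{t-1}=r\cdot x_t+\beta(\theta_{t+1}+u_{t+1}\cdot x_t).$$
The sum thus equals $g_{w_0}(s)+\beta\theta_1$, which is at least $\Psi_T(s)$ by (9). □

### 4.3. Counting the Value Functions

There are exponentially many price vectors in dimension $N$. We show that, up to a small error, the number of value functions they generate is exponential only in $N_{\rm eff}$.

Let $\|u\|=\sum_i\max_{y_i}|u(y_i)|$, so that $|u\cdot x|\le\|u\|$ on $\Delta$. Call a function $f(s_i',\lambda)\in[0,W]$ *local* if it depends on $\lambda\in[0,W]^N$ only through the coordinates in $R(s_i')$ and is 1-Lipschitz in the maximum norm. For a law $\pi$ on $[0,W]^N$, put
$$u_{f,\pi}(y_i)=\sum_{s_i'}p_i(s_i'\mid y_i)E_\pi f(s_i',\lambda).$$
The vectors in (4) have this form.

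**Lemma 4.** *Let $0<\delta\le1/2$ and $\kappa=CL\delta^{-2}N_{\rm eff}\log(X/\delta)\log(1/\delta)$.*

*(a) For each local $f$, there are at most $e^{\kappa}$ vectors in $[0,W]^{\mathcal X}$ such that every $u_{f,\pi}$ is within $9\delta WI$ of one of them.*

*(b) There are at most $e^{k\kappa}$ vectors in $[0,B]^{\mathcal X}$ such that every slope in $\mathcal M_k$ is within $9\delta B^2I$ of one of them.*

**Proof.** Draw $\lambda\sim\pi$ and round its coordinates down to multiples of $\delta W$, obtaining $\tilde\lambda$. Form a set $Z$ by including each resource $j$ independently with probability $q_j$. Call $(Z,\tilde\lambda|_Z)$ a *sketch*. Writing $q(R)=\prod_{j\in R}q_j$, we can compute from the sketch
$$\sum_{s_i'}p_i(s_i'\mid y_i)\,f(s_i',\tilde\lambda)\,\frac{\mathbf 1\{R(s_i')\subseteq Z\}}{q(R(s_i'))},$$
where the sum runs over states of positive probability. Its mean is within $\delta W$ of $u_{f,\pi}(y_i)$.

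The normalized indicators of disjoint sets $R,R'$ are independent. For intersecting sets, their covariance is at most
$$\frac1{q(R\cap R')}\le\sum_{j\in R\cap R'}\frac1{\eta_j},$$
because $|R\cap R'|\le L$. Given $\tilde\lambda$, the variance of the estimate is therefore at most
$$W^2\sum_{s_i'}p_i(s_i'\mid y_i)\sum_{j\in R(s_i')}\frac1{\eta_j}\sum_{s_i'':\,j\in R(s_i'')}p_i(s_i''\mid y_i)\le LW^2.$$
Its total variance is at most $(L+1)W^2$.

Average $\lceil4(L+1)/\delta^2\rceil$ independent estimates. Take the median of an odd number of such averages, the smallest that is at least $8\log(X/\delta)$, and clip it to $[0,W]$. By the inequalities of Chebyshev and Hoeffding, the result $\hat u(y_i)$ errs by more than $2\delta W$ with probability at most $\delta/X$. A union bound within each subproblem gives

$$E\|\hat u-u_{f,\pi}\|\le3\delta WI.\tag{10}$$

For fixed $f$, the vector $\hat u$ is determined by the list of sketches alone.

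To count lists, let $m=\lfloor1/\delta\rfloor+1$ and give a sketch the mass $\Pr(Z)m^{-|Z|}$. These masses sum to one and do not depend on $\pi$. Give a list the product $\omega$ of its masses. The entropy of a Bernoulli variable with mean $q$ is at most $q(1-\log q)$. Each sketch thus contributes at most $(1+\log m)N_{\rm eff}$ to $E\log(1/\omega)$, and $E\log(1/\omega)\le\kappa/3$.

By Markov's inequality, some list has both $\omega\ge e^{-\kappa}$ and error at most $9\delta WI$. At most $e^\kappa$ lists have that much mass. This proves (a).

For (b), consider slopes $u_l=\mathcal T_{\pi_l}(r+\beta u_{l-1})$ with $u_0=0$. Starting from $\hat u_0=0$, let $\hat u_l$ be the estimate of $\mathcal T_{\pi_l}(r+\beta\hat u_{l-1})$ from a fresh list. The operator $\mathcal T_\pi$ is nonexpansive in $\|\cdot\|$. By (10) and induction,
$$E\|\hat u_l-u_l\|\le3\delta BI+\beta E\|\hat u_{l-1}-u_{l-1}\|\le3\delta B^2I.$$
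The $k$ lists determine $\hat u_k$, and the same counting argument applies. □

### 4.4. A Policy and the Proof of Theorem 2

We use the following result of Chekuri et al. (2011). Let $0<\gamma\le1/2$, and let $x$ lie in the intersection polytope of two matroids. A randomized algorithm, polynomial for fixed $\gamma$, returns a common independent set $D$ with $E\mathbf 1_D=(1-\gamma)x$. For every weight vector $v$ with entries in $[0,1]$ and every $\xi\in[0,1]$,

$$\Pr\{v(D)\le(1-\xi)Ev(D)\}\le\exp(-c_0\gamma\xi^2Ev(D)),\tag{11}$$

where $c_0>0$ is an absolute constant.

This applies to $x\in\mathcal C(s)$. One matroid allows at most one action per subproblem, and the other requires request counts in $\mathcal P$.

Set
$$\delta=\frac{\varepsilon}{185B^2},\qquad\gamma=\frac\varepsilon{5B},\qquad T=\lceil B\log(5/\varepsilon)\rceil.$$
In period $t<T$, with $k=T-t$, the policy $\mu$ finds $x\in\mathcal C(s)$ that attains $\Psi_k(s)$ within $\delta I$ in expectation. It rounds $x$ to a set $D$ and idles the subproblems that $D$ omits. Call the resulting post-decision state $Y$. From period $T$ onward, the policy acts arbitrarily.

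**Proof of Theorem 2.** Let $\mathcal U$ be the cover of the slopes in $\mathcal M_{k-1}$ from Lemma 4(b). It has at most $e^{T\kappa}$ members.

*Rounding.* By (9), replacing $x$ by $Y$ lowers $r\cdot x+\beta\Phi_{k-1}(x)$ by at most
$$\sup_{(\theta,u)\in\mathcal M_{k-1}}(r+\beta u)\cdot(x-Y)\le18\delta B^2I+\max_{u\in\mathcal U}(r+\beta u)\cdot(x-Y).$$
For $w=r+\beta u\in[0,B]^{\mathcal X}$, we have $w\cdot(x-Y)\le\gamma BI+Ew(D)-w(D)$. By (11), the difference $Ew(D)-w(D)$ exceeds $B\tau$ with probability at most $e^{-c_0\gamma\tau^2/I}$. Integrating a union bound over $\mathcal U$ gives

$$E[r\cdot Y+\beta\Phi_{k-1}(Y)]\ge\Psi_k(s)-\mathcal E_1,\tag{12}$$

where $\mathcal E_1=19\delta B^2I+\gamma BI+CB\sqrt{IT\kappa/\gamma}$.

*Transitions.* For $(\theta,u)\in\mathcal M_{k-1}$, Lemma 2 and (8) give $E[g_{r+\beta u}(s')\mid y]+\beta\theta\ge\Phi_k(y)$. By (9),
$$\Psi_k(s')\ge\Phi_k(y)-\sup_{(\theta,u)\in\mathcal M_{k-1}}\big\{E[g_{r+\beta u}(s')\mid y]-g_{r+\beta u}(s')\big\}.$$
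Passing to $\mathcal U$ costs at most $18\delta B^2I$. Changing one of the independent coordinates of $s'$ changes $g_{r+\beta u}$ by at most $B$. McDiarmid's inequality and a union bound give

$$E[\Psi_k(s')\mid y]\ge\Phi_k(y)-\mathcal E_2,\tag{13}$$

where $\mathcal E_2=18\delta B^2I+CB\sqrt{IT\kappa}$.

*Combining the estimates.* Induction on $k$ using (12) and (13) shows that $J^\mu(s)\ge\Psi_T(s)-B(\mathcal E_1+\mathcal E_2)$. With Proposition 2,
$$\frac{J^{PD}(s)-J^\mu(s)}B\le37\delta B^2I+\gamma BI+\beta^TI+CB\sqrt{IT\kappa/\gamma}+B\big(N_1+\sqrt{2N_1I}\big).$$
Each of the first three terms is at most $\varepsilon I/5$ by the choice of parameters. Condition (1), together with $N_1\le N_{\rm eff}$, gives the same bound for each of the last two. □

## 5. Solving the Post-Decision Relaxation

We assume that the subproblems are given explicitly and that membership in $\mathcal P$ can be tested in polynomial time.

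### 5.1. Computing the Bound and the Policy

**Proposition 3.** *Under Assumption 1, for fixed $\varepsilon$ and $\beta$, each action of $\mu$ can be computed in expected polynomial time. Under (1), both $J(s)$ and $J^{PD}(s)$ can be estimated within $2\varepsilon BI$, with high probability, in polynomial time.*

**Proof.** Unrolling (6) gives

$$\Psi_k(s)=\max_{\substack{x_0\in\mathcal C(s)\\x_1,\dots,x_{k-1}\in\Delta}}\ \min_{w_1,\dots,w_{k-1}\in[0,B]^{\mathcal X}}\ r\cdot x_0+\sum_{t=1}^{k-1}\beta^t\big[(r-w_t)\cdot x_t+G_{w_t}(x_{t-1})\big].\tag{14}$$

This is a concave-convex saddle problem. Sample one market for each period. Its optimal assignment gives an unbiased subgradient of $G$ in $w_t$, and its prices give an unbiased gradient in $x_{t-1}$ through (4). Both are computed by weighted matroid intersection, and both have polynomially bounded second moments.

The feasible sets have polynomial diameter. They also admit polynomial-time projection, since $\mathcal C(s)$ is a face of a matroid intersection polytope. After $n$ steps, averaged stochastic gradient descent-ascent has expected duality gap at most a polynomial divided by $\sqrt n$ (Nemirovski et al. 2009, §3). Polynomially many steps therefore give the accuracy that $\mu$ requires.

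The second claim follows from Theorem 2 by simulating the first $T$ periods of $\mu$. □

### 5.2. A Greedy Policy That Is Computed Once

The policy $\mu$ solves (14) in every period. In practice one would rather fit the value functions once and then solve only static problems. This also works, provided that the weights are slightly perturbed.

**Theorem 3.** *Fix $\beta$, $L$, and $0<\varepsilon\le1$. Consider a sequence of instances and initial states $s$ satisfying Assumption 1, with $N_{\rm eff}\log(2X)=o(I)$. In expected polynomial time, one can compute a first action and vectors $u_2,\dots,u_T\in\mathbb R^{\mathcal X}$ with the following property.*

*In each period $1\le t<T$, choose any feasible action maximizing*
$$(r+\beta u_{t+1}+\zeta_t)\cdot(s_t,a),$$
*where the $\zeta_t$ are the independent random bonuses in $[0,\varepsilon]$ defined below. For all large $I$, the expected reward is at least $J^{PD}(s)-\varepsilon BI$. The horizon $T$ depends only on $\beta$ and $\varepsilon$.*

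Let $\sigma=\varepsilon/8$. Each entry of $\zeta_t$ is the sum of two independent uniform variables on $[\sigma,2\sigma]$.

Let $G^\sigma_w(x)$ be the expected value of the market generated by $x$ when every copy receives its own bonuses. All realized weights below lie in $[0,6B]$. Rounding the bonuses to a grid and treating them as part of the state changes no $\eta_j$. Refining the grid shows that Lemmas 1 and 2 remain valid, with $W=6B$. By (3), the gradient of $G_w^\sigma$ is given by (4) with the maximum averaged over the bonuses. That average is a local function.

Concavity in the intensities now yields smoothness in the weights.

**Lemma 5.** *For $w\in[0,B]^{\mathcal X}$, $v\in[-1,1]^{\mathcal X}$, $x\in\Delta$, and $0<h\le\sigma$,*
$$G^\sigma_{w+hv}(x)+G^\sigma_{w-hv}(x)-2G^\sigma_w(x)\le24B(L+1)^2h^2I/\sigma^2.$$

**Proof.** Regard a copy's realized weight vector as part of its state. The three markets then differ only in their intensity measures $\nu_+,\nu_-,\nu$. The expected value is concave in the intensity and $6B$-Lipschitz in its $\ell_1$ norm. Hence the left side is at most $6B\|\nu_++\nu_--2\nu\|_1$.

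For one subproblem-state pair, the bonuses have density $\varphi*\varphi$, where $\varphi$ is uniform on a cube of side $\sigma$ and dimension at most $L+1$. Let $\varphi_\pm$ be its translates by the corresponding coordinates of $\pm hv$. The second difference of the density is $(\varphi_+-\varphi)*(\varphi-\varphi_-)$. Its $\ell_1$ norm is at most $(2(L+1)h/\sigma)^2$. The total intensity is $I$, which gives the claim. □

**Proof of Theorem 3.** *Construction.* Take $T$ and the first action from the policy $\mu$ with accuracy $\varepsilon/2$. Call the resulting post-decision state $x_0$. Using the method of Proposition 3, find a plan $x_1,\dots,x_{T-1}$ that attains $\Phi_{T-1}(x_0)$ within 1 in expectation. Put $d_t=d(x_t,x_{t-1})$ and $d_0=0$. By Proposition 2, (12), and the parameter choices of §4.4,

$$E\sum_{t<T}\beta^t(r\cdot x_t-d_t)\ge J^{PD}(s)-\varepsilon BI/2-1\tag{15}$$

for large $I$.

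Choose weights $w_1,w_2,\dots$ in turn. Once the earlier weights are fixed, the law of $s_t$ is determined and can be simulated. Define $\Gamma_t(w)=Eg_{w+\zeta_t}(s_t)$. Let $w_t$ minimize the convex function $\Gamma_t(w)-w\cdot x_t$ on $[0,B]^{\mathcal X}$ within $\sqrt I$, and set $u_{t+1}=(w_t-r)/\beta$. Stochastic subgradient descent achieves this in polynomial time with probability $1-o(1)$. Failures cost $o(I)$ in expectation.

Fix a successful outcome of this computation. The estimates below hold along every sequence of such outcomes, and hence uniformly over them. Let $Y_t$ be the post-decision state in period $t$, with mean $m_t$.

*The system stays concentrated.* We claim that for every sequence of sets $\mathcal V\subset[-1,1]^{\mathcal X}$ with $\log|\mathcal V|=o(I)$,

$$E\max_{v\in\mathcal V}|v\cdot(Y_t-m_t)|=o(I).\tag{16}$$

This is trivial for $t=0$. Suppose that it holds for $t-1$. Fix $h\in(0,\sigma]$ and let $\mathcal W=\{w_t\}\cup\{w_t\pm hv:v\in\mathcal V\}$. Then

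$$E\max_{w\in\mathcal W}\big|g_{w+\zeta_t}(s_t)-G_w^\sigma(m_{t-1})\big|=o(I).\tag{17}$$

To see this, make three replacements.

1. By McDiarmid's inequality and a union bound, replace $g_{w+\zeta_t}(s_t)$ by its conditional mean given $Y_{t-1}$.
2. By Lemma 2, replace that mean by $G_w^\sigma(Y_{t-1})$.
3. By the mean value theorem, $G_w^\sigma(Y_{t-1})-G_w^\sigma(m_{t-1})$ is the inner product of $Y_{t-1}-m_{t-1}$ with a gradient of $G^\sigma_w$. For any fixed $\delta$, Lemma 4(a) covers these gradients, for all $w\in\mathcal W$, by $e^{o(I)}$ bounded vectors with error $54\delta BI$. Apply the induction hypothesis to these vectors, and then let $\delta\to0$.

Because $Y_t$ is greedy,

$$g_{w_t+\zeta_t}(s_t)-g_{w_t-hv+\zeta_t}(s_t)\ \le\ h\,v\cdot Y_t\ \le\ g_{w_t+hv+\zeta_t}(s_t)-g_{w_t+\zeta_t}(s_t).\tag{18}$$

By (17), the two outer terms are uniformly within $o(I)$, in expectation, of deterministic numbers. By Lemma 5, these numbers differ by $O(h^2I)$. The left side of (16) is therefore $O(hI)+o(I)$. Since $h$ is arbitrary, (16) follows.

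*The system tracks the plan.* Let $e_t=\|(x_t-m_t)^+\|_1$, so that $e_0=0$. Put $w'=B\mathbf 1\{x_t>m_t\}$ and $v=(w'-w_t)/B$. The point $w_t+hv$ lies in $[0,B]^{\mathcal X}$, so
$$h\,v\cdot x_t\le\Gamma_t(w_t+hv)-\Gamma_t(w_t)+\sqrt I.$$
By (18), $h\,v\cdot m_t\ge\Gamma_t(w_t)-\Gamma_t(w_t-hv)$. Subtract, apply (17) and Lemma 5, and let $h\to0$. This gives $v\cdot(x_t-m_t)\le o(I)$, that is,
$$Be_t\le w_t\cdot x_t-w_t\cdot m_t+o(I).$$

By the definition of the penalty, $w_t\cdot x_t\le G_{w_t}(x_{t-1})+d_t$. The bonuses lie in $[2\sigma,4\sigma]$, and the gradient of $G_{w_t}$ lies in $[0,B]^{\mathcal X}$. Hence (17) gives
$$w_t\cdot m_t\ge G_{w_t}(m_{t-1})-2\sigma I-o(I)\ge G_{w_t}(x_{t-1})-Be_{t-1}-2\sigma I-o(I).$$
It follows that $e_t\le e_{t-1}+(d_t+2\sigma I)/B+o(I)$, and so
$$\sum_{t<T}\beta^te_t\le\sum_{t<T}\beta^td_t+2\sigma BI+o(I).$$

The expected reward in period $t$ is $r\cdot m_t\ge r\cdot x_t-e_t$. By (15), the total loss is at most $3\varepsilon BI/4+o(I)$. □

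## 6. Hardness Without the Assumptions

Diffuseness cannot simply be dropped. Given an instance of three-dimensional matching, create one deterministic subproblem for each triple. It earns a reward of 1 if it obtains its three elements, which are unit resources, in periods 0, 1, and 2. Assumption 1 holds, and $J$ is $\beta^2$ times the size of a maximum matching. With bounded occurrences this size is $\Omega(I)$ and is APX-hard to compute (Kann 1991).

The matroid property cannot be dropped either. Let $\mathcal F$ be a nonempty downward-closed family of subsets of a finite set $E$. In an *$\mathcal F$-instance*, the resources are divided into cells, each a copy of $E$. An action is feasible if no resource is requested twice and the requested set in each cell belongs to $\mathcal F$. The other parts of Assumption 1 are retained. If $\mathcal F$ is a matroid, Theorems 2 and 3 apply.

**Theorem 4.** *Fix $\beta$ and a family $\mathcal F$ as above that is not a matroid. There is $c>0$ such that, for every $\alpha>0$, it is NP-hard to estimate $J(s)$ within $cI$ on $\mathcal F$-instances with $L=1$, $N=O(I)$, $X=O(I)$, and $N_{\rm eff}=O(I^\alpha)$.*

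**Proof.** Since $\mathcal F$ is not a matroid, there are a set $E_0$ and distinct elements $e_1,e_2,e_3\notin E_0$ such that
$$E_0+e_1+e_2\in\mathcal F,\qquad E_0+e_3\in\mathcal F,\qquad E_0+e_1+e_3\notin\mathcal F,\qquad E_0+e_2+e_3\notin\mathcal F$$
(Schrijver 2003, Theorem 39.1). Let a request pay 1 for an element of $E_0$, and $1/3$ for $e_1$, $e_2$, or $e_3$. If every element of $E_0$ is wanted in a cell, it is optimal to serve all of them. The cell then earns $|E_0|$ plus one third of

$$\mathbf 1\{e_1\text{ wanted}\}+\mathbf 1\{e_2\text{ wanted}\}+\mathbf 1\{e_3\text{ wanted, but neither }e_1\text{ nor }e_2\}.\tag{19}$$

If the demands for $e_1,e_2,e_3$ are independent Poisson variables with means $\tau,\tau,1-2\tau$, the mean of (19) is
$$\phi(\tau)=1-e^{-1}+(1-e^{-\tau})^2.$$
This function is strictly convex on $[0,1/2]$.

Take a graph with $m$ edges. Replace each edge by two opposite arcs, and give each arc $K$ cells. Vertex $v$ has $K\deg(v)$ subproblems. In period 0, each of them chooses between two idle actions, labeled 0 and 1, with no reward. In period 1, it lands in a uniformly random cell of a uniformly random arc incident to $v$.

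There it wants $e_3$ if $v$ is the tail and it chose 1, or if $v$ is the head and it chose 0. Otherwise it wants $e_1$ or $e_2$, with equal probability. For each arc and each element of $E_0$, another $MK$ subproblems want that element in a uniformly random cell of the arc. No rewards are earned after period 1. In total, $I=2mK(1+M|E_0|)$.

Let $z_v$ be the fraction of the subproblems of $v$ that choose 1. In a cell of the arc $(v,v')$, the mean demands for $e_1,e_2,e_3$ are $\tau,\tau,1-2\tau$, where $\tau=(1-z_v+z_{v'})/4$.

Each subproblem lands in a given cell with probability at most $1/K$, so the mean of (19) is $\phi(\tau)+O(1/K)$. Some element of $E_0$ is unwanted with probability at most $|E_0|e^{-M}$. With $\psi(z)=\phi((1-z)/4)+\phi((1+z)/4)$, we obtain
$$\frac{J(s)}{\beta K}=2m|E_0|+\frac13\max_z\sum_{\{v,v'\}}\psi(z_v-z_{v'})+O\big(m(e^{-M}+1/K)\big),$$
where the implied constant depends only on $\mathcal F$.

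The function $\psi$ is even and strictly convex. The maximum is therefore attained at a binary $z$ and equals
$$m\psi(0)+(\psi(1)-\psi(0))\cdot\mathrm{MAXCUT},\qquad\psi(1)>\psi(0).$$
Since $\mathrm{MAXCUT}\ge m/2$, estimating it within $c'm$ is NP-hard for some $c'>0$ (Håstad 2001). Choose the constant $M$ large and then $c$ small. For large $K$, an estimate of $J(s)$ within $cI$ then gives such an estimate.

Finally, $\eta_j\le1/K$ for all $j$, so $N_{\rm eff}=O(m\log K)$. Taking $K$ to be a large enough power of $m$ gives $N_{\rm eff}=O(I^\alpha)$. □

The simplest case of Theorem 4 is a knapsack of capacity 2 with three items of sizes 1, 1, and 2.

## 7. Concluding Remarks

An additively separable value function can be nearly exact even when the linking constraints are as numerous as the subproblems and bind at unit capacity. Under Assumption 1, it is enough that transitions be sufficiently diffuse. The way the function is fitted then matters at first order. The Lagrangian and LP-based relaxations ignore the independence of transitions and can fail by any factor. The post-decision relaxation uses it, and its near-optimal solutions are subproblem value functions under random prices.

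We do not know whether the exponent $4/5$ is best possible, since Lemma 2 by itself loses only $O(\sqrt{N_1I})$ when $N_1\le I$. Our constants are large, and we have not tested the methods numerically. Theorem 3 gives no explicit rate. Diffuseness is required of idle actions too, so it remains open what can be said when idle subproblems stay next to the same resources. The average-reward case is also open.
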